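\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ldim}{\mathrm{Ldim}}
\newcommand{\ipm}{\mathrm{IPM}_{\D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\syn}{p_{syn}}
\newcommand{\preal}{p_{real}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}

\title{Private Synthetic Data without the Dual Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

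\begin{abstract}
We give new sample complexity bounds for differentially private synthetic data over arbitrary classes of statistical queries. A class with Littlestone dimension $\ell$ and dual VC dimension $v^*$ has a private generator that uses $\tilde O(\ell^{3/2}\sqrt{v^*})$ examples. Earlier bounds for infinite classes depended on the dual \emph{Littlestone} dimension, which no function of $v^*$ bounds, whereas $\Omega(\sqrt{v^*})$ examples are necessary for every class. It follows that the worst-case sample complexity at Littlestone dimension $\ell$ is $2^{\ell/2}$ up to polynomial factors; the best previous bound was $3^\ell\,\mathrm{poly}(\ell)$. For a finite class $\D$ we also prove the bound $\tilde O(\sqrt{\ell\, v^*\log|\D|})$. This removes the size of the domain from the guarantee of private multiplicative weights.
\end{abstract}

\section{Introduction}

A private synthetic data generator (DP-SDG) observes a sample from an unknown distribution $\preal$ over a domain $\X$ and publishes, under differential privacy, a distribution $\syn$ to be used in its place. The quality of the replacement is measured against a class $\D\subseteq\{0,1\}^\X$ of distinguishers, by
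\[
\ipm(\syn,\preal)=\sup_{d\in\D}|\syn(d)-\preal(d)|,\qquad\text{where } p(d):=\EE_{x\sim p}[d(x)].
\]
The main theorem of Bousquet, Livni and Moran~\cite{BLM} says that four properties of $\D$ are equivalent: having a DP-SDG, having a sanitizer, private uniform convergence, and private proper learnability. Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM} then showed that these hold exactly when the Littlestone dimension $\ell$ of $\D$ is finite.

This leaves the question of how many examples are needed. For (improper) learning, the worst-case answer is now known to be of order $\ell\log \ell$, by Moran and Yan~\cite{MY} and Stemmer and Tsfadia~\cite{ST}. Synthetic data can be much more expensive, since fingerprinting arguments~\cite{BUV} force $\Omega(\sqrt{v^*})$ examples, where $v^*$ is the dual VC dimension. We prove that, up to a factor of $\tilde O(\ell^{3/2})$, this lower bound is attained for every class.

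The general upper bounds for infinite classes that we know of all come from the sequential game of~\cite{BLM}. They therefore depend on the length of that game, which is governed by the dual Littlestone dimension $\ell^*$. The bound of~\cite{BLM} is polynomial in $\ell^*$ and in the sample complexity of a private proper learner. Ghazi et al.~\cite{GGKM} obtained $\tilde O(\ell^6\sqrt{\ell^*})$, and Li, Wang and Ye~\cite{LWY} refined the dependence on the accuracy. Inserting the better learners of~\cite{Lyu,MY} into the game gives at best $\tilde O(\ell\sqrt{\ell^*})$, and we take this as the bound to beat. By the recent inequality $\ell^*\le\frac32\cdot 9^\ell$ of Hatami and Lalov~\cite{HL}, it is at most $3^\ell\,\mathrm{poly}(\ell)$. For finite classes the standard bound is $\tilde O(\log|\D|\sqrt{\log|\X|})$, from private multiplicative weights~\cite{HR}, and there $\log|\X|$ plays the role of $\ell^*$.

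A better generator for the game cannot remove $\ell^*$, because an adversarial discriminator can force $\ell^*/2$ rounds~\cite{BLM}. We instead let the discriminator draw its distinguishers at random from a Gibbs distribution, as in the boosting method of Dwork, Rothblum and Vadhan~\cite{DRV}. The generator then faces a statistical learning problem, whose complexity is $v^*$. The difficulty is that an infinite class has no uniform distribution from which to start boosting. Building on the rank function of Moran and Yan~\cite{MY}, we construct a substitute: a family of \emph{stable priors} on $\D$, which change very little when either private or synthetic points are added.

For finite classes we use a second idea. When the sample has a known prior, we show how to select a distinguisher at a privacy cost proportional to the information that it reveals. The total information is bounded by a metric entropy, which is again controlled by $v^*$.

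In summary, we replace $\ell^*$ by $v^*$ in the quantitative form of the main theorem of~\cite{BLM}, we determine the worst-case exponential rate in $\ell$, and we improve the bound of private multiplicative weights.

\section{Preliminaries}\label{sec:prelim}

The domain $\X$ is finite or countable, so that no questions of measurability arise. We write $\Delta(\X)$ for the set of distributions on $\X$, and $p_S$ for the empirical distribution of a sample $S\in\X^n$. In set operations, $S$ stands for the set of its entries. Logarithms are natural unless a base is shown.

\paragraph{Differential privacy.}
We keep the notation of~\cite{BLM}: $\eps$ is the accuracy, $\delta$ the failure probability, and $(\alpha,\beta)$ the privacy parameters. Two samples are \emph{neighbours} if they differ in one entry. An algorithm $M$ on $\X^n$ is \emph{$(\alpha,\beta)$-private} if $\Pr[M(S)\in E]\le e^\alpha\Pr[M(S')\in E]+\beta$ for all neighbours $S,S'$ and all events $E$.

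\paragraph{Dimensions.}
The Littlestone dimension $\ldim(\cH)$ of a class $\cH\subseteq\{0,1\}^\X$ is the largest depth of a complete binary decision tree, with points of $\X$ at its internal nodes, all of whose leaves are reached by members of $\cH$. We set $\ldim(\emptyset)=-1$. The dual class of $\D$ consists of the maps $d\mapsto d(x)$ for $x\in\X$. We write $v,\ell$ for the VC and Littlestone dimensions of $\D$, and $v^*,\ell^*$ for those of its dual. Then
\[
v\le\ell\le\log_2|\D|,\qquad v^*\le\ell^*\le\log_2|\X|,\qquad v^*<2^{v+1},
\]
the last inequality being Assouad's~\cite{Assouad}. We assume throughout that $1\le\ell<\infty$ and $v^*\ge1$.

\section{Problem Setup}

Let $\eps,\delta,\beta\in(0,\frac12]$ and $\alpha\in(0,1]$. We distinguish accuracy on the population from accuracy on the sample.

\begin{definition}[DP-SDG and synthetic sanitizer]
Let $M:\X^n\to\Delta(\X)$ be an $(\alpha,\beta)$-private algorithm. With parameters $(\eps,\delta,\alpha,\beta,n)$, we call $M$
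\begin{enumerate}
\item a \emph{DP-SDG} for $\D$ if, for every $\preal$ and for $S\sim\preal^n$, we have $\ipm(M(S),\preal)\le\eps$ with probability at least $1-\delta$;
\item a \emph{synthetic sanitizer} for $\D$ if, for every $S\in\X^n$, we have $\ipm(M(S),p_S)\le\eps$ with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

A \emph{sanitizer} is defined as in Item~2, except that it may output any function $\D\to[0,1]$. An estimator for \emph{private uniform convergence} is an $(\alpha,\beta)$-private algorithm that receives $n$ independent labelled examples and, with probability $1-\delta$, estimates the population loss $\Pr[d(x)\ne y]$ within $\eps$ for all $d\in\D$ at once.

All logarithmic factors are expressed through
\[
\Lambda=\log\frac{n}{\beta\delta}.
\]
The notation $\tilde O$ hides powers of $\Lambda$. When $\eps$ and $\alpha$ are not displayed, they are constants.

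\section{Results}

Our main result applies to every class of finite Littlestone dimension, that is, to every class covered by the equivalence of~\cite{BLM}.

\begin{theorem}[Littlestone classes]\label{thm:main}
There is an absolute constant $C$ such that $\D$ has a synthetic sanitizer with parameters $(\eps,\delta,\alpha,\beta,n)$ whenever
\[
n\ \ge\ C\,\Lambda^{5/2}\cdot\frac{\ell^{3/2}\sqrt{v^*}}{\alpha\,\eps^2}.
\]
\end{theorem}

When $\log|\D|$ is smaller than $\ell^2$, a different algorithm does better.

\begin{theorem}[Finite classes]\label{thm:finite}
There is an absolute constant $C$ such that every finite class $\D$ has a synthetic sanitizer with parameters $(\eps,\delta,\alpha,\beta,n)$ whenever
\[
n\ \ge\ C\,\Lambda^{5}\cdot\frac{\sqrt{\ell\, v^*\log|\D|}}{\alpha\,\eps^2}.
\]
In particular, $\tilde O\bigl(\log|\D|\sqrt{v^*}/(\alpha\eps^2)\bigr)$ examples suffice.
\end{theorem}

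Both bounds carry over to the three release tasks of~\cite{BLM}.

\begin{corollary}\label{cor:tasks}
Under the hypothesis of either theorem, with a larger constant $C$, the class $\D$ has a DP-SDG, a sanitizer, and an estimator for private uniform convergence, each with parameters $(\eps,\delta,\alpha,\beta,n)$.
\end{corollary}

\paragraph{The worst-case rate.}
Let $n(\D)$ be the least $n$ for which $\D$ has a DP-SDG with $\eps=\delta=\frac1{24}$, $\alpha=1$, and the negligible parameter $\beta=\frac1{24}n^{-1-\log n}$.

\begin{corollary}\label{cor:rate}
For every class $\D$,
\[
\tfrac1{33}\sqrt{v^*}\ \le\ n(\D)\ \le\ O\bigl(\ell^{3/2}\log^5(2\ell v^*)\bigr)\cdot\sqrt{v^*}.
\]
The maximum of $n(\D)$ over classes of Littlestone dimension $\ell\ge2$ is $2^{\ell/2+O(\log\ell)}$.
\end{corollary}

The lower bound is the known fingerprinting bound~\cite{BUV,DSSUV}. The new part is the upper bound, which lowers the base of the exponent from $3$ to the optimal $\sqrt2$.

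\paragraph{Dual VC versus dual Littlestone dimension.}
Up to logarithmic factors, Theorem~\ref{thm:main} improves on $\ell\sqrt{\ell^*}$ whenever $\ell^*>\ell v^*$, and it is never larger by more than a factor of $\sqrt\ell$. The improvement can be exponential. Let $\X=\{0,1\}^h$, and let $\D$ contain, for each binary string of length at most $h$, the indicator of the points that begin with it. Any two of these sets are nested or disjoint, so $v^*=1$. Revealing a point bit by bit shows that $\ell^*=h$. One positive example leaves only $h+1$ consistent functions, so $\ell\le1+\log_2(h+1)$. Thus the earlier general bounds are at least $\sqrt h$, and ours is polylogarithmic in $h$. (The example only serves to compare general bounds; this particular class also has specialized algorithms.)

\paragraph{Tightness.}
Bun, Ullman and Vadhan~\cite{BUV} construct, for a wide range of parameters, classes whose sanitization requires $\log|\D|\sqrt{\log|\X|}/\eps^2$ examples up to logarithmic factors. Theorem~\ref{thm:finite} is therefore tight on those classes, up to logarithmic factors.

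The polynomial factor in $\ell$ in Theorem~\ref{thm:main} cannot be dropped. Stemmer and Tsfadia~\cite{ST} give classes of VC dimension $2$ that require $\Omega(\ell\log\ell)$ examples to learn privately. Their loss classes (see Section~\ref{sec:cors}) have $v^*\le7$ and $n(\D)=\Omega(\ell\log\ell)$. The best exponent of $\ell$ thus lies between $1$ and $3/2$, and we do not determine it.

\begin{question}\label{q:linear}
Do $\tilde O\bigl(\ell\sqrt{v^*}/(\alpha\eps^2)\bigr)$ examples suffice for every class?
\end{question}

By Theorem~\ref{thm:finite}, the answer is positive when $\log|\D|=\tilde O(\ell)$.

\section{Discussion}

Sequential and private generators exist for the same classes~\cite{BLM,GGKM}, but our results show that their costs are governed by different dual parameters. A sequential generator must cope with whichever distinguisher its opponent chooses, and so it has to learn the dual class online. In a private algorithm both players belong to the designer. The generator behind Theorem~\ref{thm:main} sees only $\tilde O(\ell v^*/\eps^2)$ distinguishers, which can be exponentially fewer than the $\ell^*/2$ that an adversary can force. A similar gap between random and adversarial counterexamples is known in learning with equivalence queries~\cite{AD}.

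Two limitations should be noted. First, the reduction of~\cite{BLM} uses a private learner as a black box, whereas we use the combinatorics of the class. We do not know whether $n(\D)$ is bounded by a polynomial in $v^*$ and the sample complexity of privately learning $\D$. Second, our results concern sample complexity only, and the algorithms are not efficient.

\section{Technical overview: fooling a random discriminator}\label{sec:overview}

\paragraph{Proof overview of Theorem~\ref{thm:main}.}
Suppose first that $\D$ is finite. Boosting for queries~\cite{DRV} keeps a distribution $\nu_t$ on $\D$, initially uniform. In round $t$ it finds some $p_t$ that is accurate on most of $\nu_t$, and then increases the weight of the distinguishers on which $p_t$ fails. After $O(\log|\D|)$ rounds, the median of the values $p_t(d)$ is accurate for every $d$. To find $p_t$, it suffices to fit noisy answers to $\tilde O(v^*/\eps^2)$ draws from $\nu_t$. Indeed, the maps $d\mapsto p(d)$ are averages of dual functions, so they have the Rademacher complexity of the dual class.

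For an infinite class we need a replacement for the uniform distribution. Given $f\in\{0,1\}^\X$ and $A\subseteq\X$, call
\[
[f,A]=\{g\in\{0,1\}^\X: g|_A=f|_A\}
\]
an \emph{$A$-cell}. The weights used in boosting are constant on $A$-cells, where $A$ consists of the sample and the synthetic points produced so far. It is therefore enough to have a prior that charges every $A$-cell meeting $\D$, and that is stable \emph{inside each cell} as $A$ grows.

\begin{proposition}[Stable priors]\label{prop:prior}
There is an absolute constant $c$ with the following property. For every integer $m\ge1$ and every $\tau\in(0,\frac12]$ there are finitely supported measures $\pi_A$ on $\D$, indexed by the sets $A\subseteq\X$ with $|A|\le m$, such that:
\begin{itemize}
\item[(i)] $\pi_A(\D)\le(m\ell/\tau)^{c\ell}$, and $\pi_A(V)\ge1$ for every $A$-cell $V$ that meets $\D$.
\item[(ii)] If $A\subseteq B$ and $|B|\le m$, then every $A$-cell $V$ satisfies
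\[
\sum_{d\in V\cap\D}|\pi_A(d)-\pi_B(d)|\le\tau\,\pi_A(V).
\]
\end{itemize}
\end{proposition}

Item (ii) is used twice. When the added point belongs to a neighbouring sample, it gives privacy. When the added points are the support of $p_t$, it shows that accuracy under the old prior implies accuracy under the new one, although $p_t$ was chosen adaptively. The algorithm is shown in Figure~\ref{fig:alg}. It makes $\tilde O(\ell v^*/\eps^2)$ draws, each with privacy cost $\tilde O(\ell/(\eps n))$, and composition gives the theorem.

The proof of Proposition~\ref{prop:prior} owes much to Moran and Yan~\cite{MY}. The rank, its witness sets, and the idea of weighting candidates exponentially in their rank are theirs; the rank is in turn related to the irreducibility of~\cite{GGKM}. We need measures on $\D$ itself, and stability under the addition of many points, so we give a complete proof. Lyu~\cite{Lyu} earlier used an exponential mechanism over data-dependent candidates as a sampler, for private online learning.

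\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{
\begin{itemize}
\item \textbf{Input:} $S\in\X^n$. Let $a=\eps/3$. The integers $T=\tilde O(\ell)$, $k=\tilde O(v^*/\eps^2)$ and $s=O(\ell/\eps^2)$ are set in Section~\ref{sec:main}. Let $\cP$ be the set of empirical distributions of $s$-tuples from $\X$, with a fixed enumeration for breaking ties.
\item \textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Let $B_t$ be the union of the supports of $p_1,\dots,p_{t-1}$, and put
\[
u_t(d)=\sum_{j<t}\phi_j(d),\qquad \phi_j(d)=\min\Bigl\{1,\frac{|p_j(d)-p_S(d)|}{a}\Bigr\}.
\]
\item Draw $d_1,\dots,d_k$ independently from $\nu_t(d)\propto\pi_{S\cup B_t}(d)\,e^{u_t(d)}$.
\item Let $y_i=p_S(d_i)+\xi_i$, where the $\xi_i$ are independent Laplace variables of scale $a/(2T)$.
\item Let $p_t\in\cP$ minimize $\sum_{i=1}^k|p(d_i)-y_i|$.
\end{enumerate}
\item Let $\mathrm{Est}(d)$ be the median of $p_1(d),\dots,p_T(d)$.
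\item \textbf{Output} the first $p\in\cP$ with $\sup_{d\in\D}|p(d)-\mathrm{Est}(d)|\le2a$, or $p_1$ if there is none.
\end{itemize}}}
\caption{The synthetic sanitizer of Theorem~\ref{thm:main}.}\label{fig:alg}
\end{figure}

\paragraph{Proof overview of Theorem~\ref{thm:finite}.}
By the minimax theorem we may assume that $S$ is drawn from a known prior. Round $p_S$ to a point $Y$ in a net of $\Delta(\X)$. By a bound of Rudelson and Vershynin~\cite{RV}, the entropy of $Y$ is $\tilde O(v^*\log|\D|/\eps^2)$. As in the median mechanism of Roth and Roughgarden~\cite{RR}, we repeatedly look for a distinguisher on which $p_S$ is far from its posterior median.

The usual analysis pays the full price of a private selection for each bit of information gained. We instead optimize the base measure of the exponential mechanism, which is a rate--distortion problem (a connection noted by Mir~\cite{Mir}). We show that there is always a scale $\eta=\tilde O(\ell)$ at which a selection costs $O(\eta/(\eps n))$ in privacy and reveals $\tilde\Omega(\eta)$ bits about $Y$. The scales then sum to roughly the entropy of $Y$, so their squares sum to $\tilde O(\ell v^*\log|\D|/\eps^2)$.

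\section{Proofs}

\subsection{Preliminaries}

We use post-processing, basic composition, and the Laplace and exponential mechanisms in their textbook forms~\cite{DR}. We also use advanced composition~\cite{DRV}, in the version of Whitehouse, Ramdas, Rogers and Wu that allows adaptively chosen parameters.

\begin{lemma}[Composition~\cite{WRRW}]\label{lem:comp}
Let $\alpha\le1$ and $\beta\le\frac12$. Suppose that a bounded number of mechanisms are run on the same sample. The $i$th is $(\alpha_i,\beta_i)$-private, and both the mechanism and its parameters are determined by the earlier outputs. If on every run
\[
\sum_i\alpha_i^2\le\frac{\alpha^2}{8\log(2/\beta)}\qquad\text{and}\qquad\sum_i\beta_i\le\frac\beta2,
\]
then the sequence of outputs is $(\alpha,\beta)$-private.
\end{lemma}

\begin{lemma}[VC bounds; see {\cite[Chapter 8]{Ver}}]\label{lem:vc}
Let $\cH$ be a class of VC dimension at most $r$, where $r\ge1$. For any points $z_1,\dots,z_k$ of its domain and independent uniform signs $\sigma_i$,
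\[
\EE\sup_{f\in\cH}\sum_{i=1}^k\sigma_if(z_i)=O(\sqrt{rk}).
\]
Moreover, for any distribution $p$ and $S\sim p^k$, we have $\sup_{f\in\cH}|p_S(f)-p(f)|=O\bigl(\sqrt{(r+\log(1/\delta))/k}\bigr)$ with probability at least $1-\delta$.
\end{lemma}

Apply the first part to the dual class. Since $\sum_i\sigma_ip(d_i)$ is an average of the quantities $\sum_i\sigma_id_i(x)$, we get, for all $d_1,\dots,d_k\in\D$,
\begin{equation}\label{eq:rad}
\EE\sup_{p\in\Delta(\X)}\sum_{i=1}^k\sigma_i\,p(d_i)=O(\sqrt{v^*k}).
\end{equation}

Recall that if $0\le\ldim(\cH)<\infty$, then for every $x$ at least one of the two classes $\{f\in\cH:f(x)=y\}$, $y\in\{0,1\}$, has smaller Littlestone dimension than $\cH$. We identify each node of a decision tree with the cell of functions that reach it. The following is the standard analogue of Sauer's lemma for trees.

\begin{lemma}\label{lem:sauer}
If $\ldim(\cH)\le r$ with $r\ge0$, then $\cH$ meets at most $(h+1)^r$ leaves of any decision tree of depth at most $h$.
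\end{lemma}
\begin{proof}
This is clear if $r=0$ or if the tree is a single leaf. Otherwise, split at the root. Induction on $h$ gives the bound $h^r+h^{r-1}\le(h+1)^r$.
\end{proof}

Finally, we use the Gibbs variational principle. For a finitely supported distribution $\mu$ and a real function $u$,
\begin{equation}\label{eq:gibbs}
\max_\nu\bigl\{\EE_\nu[u]-\KL(\nu\|\mu)\bigr\}=\log\EE_\mu[e^u],\qquad\text{attained at }\nu\propto\mu e^u.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:prior}}

The construction first produces functions that may lie outside $\D$. The next lemma lets us replace them by mixtures of members of $\D$. Statements of this kind appear in~\cite{GGKM,HLM}; a proof is given in Appendix~\ref{app:proper}.

\begin{lemma}\label{lem:proper}
For every $\zeta\in(0,1)$ there is an integer $\kappa=O(\ell^2/\zeta^2)$, with $\kappa\ge\ell+1$, such that the following holds. Suppose that $f\in\{0,1\}^\X$ satisfies $\D\cap[f,A]\ne\emptyset$ whenever $|A|\le\kappa$. Then there is a finitely supported distribution $\mu_f$ on $\D$ with $\Pr_{d\sim\mu_f}[d(x)\ne f(x)]\le\zeta$ for all $x\in\X$.
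\end{lemma}

Put $\theta=\tau/5$, and let $\kappa$ be given by Lemma~\ref{lem:proper} for $\zeta=\theta/m$.

\paragraph{Ranks.}
We use the rank of~\cite{MY}, with $\kappa$ in place of their $\ell+1$. Let $F_{-1}=\{0,1\}^\X$, and for $0\le j\le\ell+1$ let
\[
F_j=\bigl\{f\in F_{j-1}:\ \ldim(\D\cap[f,A])\ge j\ \text{ whenever }|A|\le\kappa-j\bigr\}.
\]
Then $\D\subseteq F_0$ and $F_{\ell+1}=\emptyset$. Also $\ldim(F_0)\le\ell$: since $\kappa\ge\ell+1$, any leaf of a tree of depth $\ell+1$ that meets $F_0$ also meets $\D$.

The \emph{rank} $r(f)$ is the largest $j$ with $f\in F_j$. If $r(f)=j$ then $f\notin F_{j+1}$, so we can fix a \emph{witness} $A_f\subseteq\X$ with
\[
|A_f|\le\kappa-j-1\qquad\text{and}\qquad\ldim(\D\cap[f,A_f])\le j.
\]

\begin{lemma}[cf.~\cite{MY}]\label{lem:witness}
If $r(f)=-1$, then $[f,A_f]$ does not meet $F_0$. If $r(f)=j\ge0$, then $\ldim(F_i\cap[f,A_f])\le j-i$ for $0\le i\le j$. In particular, in the latter case every member of $[f,A_f]$ other than $f$ has rank less than $j$.
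\end{lemma}
\begin{proof}
If $r(f)=-1$, then $|A_f|\le\kappa$ and $[f,A_f]$ does not meet $\D$, which gives the first claim.

For the second, suppose that $F_i\cap[f,A_f]$ reaches all leaves of a complete tree of depth $j-i+1$. Take a leaf, a function $g\in F_i\cap[f,A_f]$ that reaches it, and the set $A$ consisting of $A_f$ and the points on the path to the leaf. Then $|A|\le\kappa-i$, so $\ldim(\D\cap[g,A])\ge i$. Attaching a corresponding tree of depth $i$ at every leaf shows that $\ldim(\D\cap[f,A_f])\ge j+1$, a contradiction.

The last claim is the case $i=j$, because a class of dimension $0$ has one member.
\end{proof}

\paragraph{Leaders.}
A function $f$ is a \emph{leader} of a cell $U$ if $f\in F_0\cap U$ and $U\subseteq[f,A_f]$. By Lemma~\ref{lem:witness}, a leader is the unique function of highest rank in $U$. A cell is \emph{resolved} if it has a leader or does not meet $F_0$.

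\begin{lemma}\label{lem:resolve}
A cell $U$ with $\ldim(F_0\cap U)=j$ can be split into resolved cells by a decision tree of depth at most $(j+1)\kappa$.
\end{lemma}
\begin{proof}
We use induction on $j$. If $j=-1$, then $U$ is resolved. Otherwise, choose $f(x)$ for every $x$ so that $\{g\in F_0\cap U:g(x)\ne f(x)\}$ has dimension less than $j$. At the points that define $U$, this forces $f(x)$ to be the prescribed label. Hence $f\in U$.

Query all points of $A_f$, of which there are at most $\kappa$. The cell $U\cap[f,A_f]$ is resolved: either $f\in F_0$ is its leader, or $r(f)=-1$ and it does not meet $F_0$. Every other resulting cell disagrees with $f$ at a fixed point, so the induction hypothesis applies to it.
\end{proof}

\paragraph{The measures.}
For $|A|\le m$, fix a tree $\T_A$ that queries all points of $A$ and then resolves each $A$-cell by Lemma~\ref{lem:resolve}. Its depth is at most $h:=m+(\ell+1)\kappa$. Let $L_A$ be the set of leaders of its leaves. Define
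\[
\lambda=(h+1)(1+1/\theta),\qquad w(f)=\lambda^{r(f)},\qquad w(L)=\sum_{f\in L}w(f).
\]
For $f\in F_0$, the distribution $\mu_f$ of Lemma~\ref{lem:proper} gives $[f,A]$ probability at least $1-\theta$, by a union bound. Let $\mu_{f,A}$ be $\mu_f$ conditioned on $[f,A]$, and set
\[
\pi_A=\sum_{f\in L_A}w(f)\,\mu_{f,A}.
\]
Note that $\pi_A(V)=w(L_A\cap V)$ for every $A$-cell $V$.

\paragraph{Proof of (i).}
If $V$ meets $\D\subseteq F_0$, then some leaf of $\T_A$ inside $V$ has a leader, and so $\pi_A(V)\ge1$. Lemma~\ref{lem:sauer} gives $|L_A|\le(h+1)^\ell$, and hence $\pi_A(\D)\le((h+1)\lambda)^\ell$. Both $h$ and $\lambda$ are polynomial in $m\ell/\tau$.

\paragraph{Proof of (ii).}
Let $U$ be a leaf of $\T_A$ with a leader $f$ of rank $j$. Every member of $L_B\cap U$ other than $f$ has some rank $i$ with $0\le i<j$. Those of rank $i$ belong to $F_i\cap[f,A_f]$ and lie in distinct leaves of $\T_B$. By Lemmas~\ref{lem:sauer} and~\ref{lem:witness}, there are at most $(h+1)^{j-i}$ of them. Therefore
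\[
w\bigl((L_B\setminus L_A)\cap U\bigr)\le\lambda^j\sum_{t\ge1}\Bigl(\frac{h+1}{\lambda}\Bigr)^t=\theta\,w(f).
\]
A leaf of $\T_A$ without a leader contains no member of $L_B$. The same reasoning holds with $A$ and $B$ exchanged.

Since $A\subseteq B$, an $A$-cell $V$ is a union of leaves in each of the two trees. Summing over these leaves gives
\[
w\bigl((L_B\setminus L_A)\cap V\bigr)\le\theta\,\pi_A(V),\qquad
w\bigl((L_A\setminus L_B)\cap V\bigr)\le\theta\,w(L_B\cap V)\le\theta(1+\theta)\,\pi_A(V).
\]
If $f\in L_A\cap L_B$, then $\mu_{f,B}$ is $\mu_{f,A}$ conditioned on an event of probability at least $1-\theta$, so $\|\mu_{f,A}-\mu_{f,B}\|_1\le2\theta$. Only leaders in $V$ contribute mass to $V$, under either measure. The sum in (ii) is thus at most $(\theta+\theta(1+\theta)+2\theta)\,\pi_A(V)\le\tau\,\pi_A(V)$. \qed

\subsection{Private sampling from the priors}\label{sec:sampling}

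The hypothesis of either theorem implies that $n\ge\ell$ and that $n$ exceeds any given absolute constant. From now on we use the priors of Proposition~\ref{prop:prior} with
\[
m=n^3,\qquad\tau=\beta/n^4.
\]
Then $\log(m\ell/\tau)\le8\Lambda$. Hence there is an absolute constant $c_0\ge100$ such that
\[
\pi_A(\D)\le e^\Gamma,\qquad\text{where }\Gamma=\lceil c_0\ell\Lambda\rceil.
\]
Let $A\subseteq B$ with $|B|\le m$, and let $\psi:\D\to[0,\infty)$ be constant on $A$-cells. Summing (ii) over the cells gives
\begin{equation}\label{eq:tilt}
\sum_d\psi(d)\,|\pi_A(d)-\pi_B(d)|\le\tau\sum_d\psi(d)\,\pi_A(d).
\end{equation}

The next lemma plays the role of the structural exponential mechanism of~\cite{MY}. The auxiliary set $\Sigma$ is a single point in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:sample}
Fix a finite set $\Sigma$ and a set $B\subseteq\X$ with $n+1+|B|\le m$. Let $u(S,d,\sigma)$ be a real score on $\X^n\times\D\times\Sigma$. Suppose that it depends on $d$ only through $d|_{S\cup B}$, and that it changes by at most $\rho\le\frac12$ when $S$ is replaced by a neighbour. Then drawing $(d,\sigma)$ with probability proportional to $\pi_{S\cup B}(d)\,e^{u(S,d,\sigma)}$ is $(2\rho,4\tau)$-private.
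\end{lemma}
\begin{proof}
Let $\nu,\nu'$ be the output distributions on neighbours $S,S'$. Define $\bar\nu,\bar\nu'$ with the same two scores but with the common prior $\pi_{S\cup S'\cup B}$. By~\eqref{eq:tilt}, the unnormalized measures defining $\nu$ and $\bar\nu$ differ in $\ell_1$ norm by at most $\tau$ times the mass of the first. After normalization they differ by at most $2\tau$ in $\ell_1$ norm, that is, by at most $\tau$ in total variation. The same holds for $\nu'$ and $\bar\nu'$. Also $\bar\nu\le e^{2\rho}\bar\nu'$ pointwise. So, for every event $E$,
\[
\nu(E)\le e^{2\rho}\bigl(\nu'(E)+\tau\bigr)+\tau\le e^{2\rho}\nu'(E)+4\tau.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We run the algorithm of Figure~\ref{fig:alg} with
\[
T=4\Gamma+1,\qquad k=\lceil c_1v^*\Lambda/a^2\rceil,\qquad s=\lceil c_1\ell/a^2\rceil,
\]
where $c_1$ is a large absolute constant. By Lemma~\ref{lem:vc}, some $p^\circ\in\cP$ has $\ipm(p^\circ,p_S)\le a/100$. The minimum in Step~4 is attained, since the objective takes finitely many values on $\cP$.

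For $C$ large enough, the hypothesis on $n$ gives $T\le an/2$, $s\le n$ and $k\le n^2$. In particular $n+1+Ts\le m$, so all the priors used below are defined.

\paragraph{Privacy.}
Regard every $d_i$ and $y_i$ as published. The distributions $p_t$, the sets $B_t$ and the output are functions of these values.

Given the earlier rounds, $u_t$ depends on $d$ only through $d|_{S\cup B_t}$, and it changes by at most $T/(an)$ between neighbours. By Lemma~\ref{lem:sample}, each draw in Step~2 is $(\alpha_0,4\tau)$-private, where $\alpha_0=2T/(an)$. Each answer in Step~3 is $(\alpha_0,0)$-private. There are $2kT$ steps in all, and $4\tau kT\le\beta/2$. Lemma~\ref{lem:comp} therefore gives $(\alpha,\beta)$-privacy as soon as
\[
n\ge\frac{8\sqrt{kT^3\log(2/\beta)}}{\alpha a}.
\]
The right-hand side is $O\bigl(\Lambda^{5/2}\ell^{3/2}\sqrt{v^*}/(\alpha\eps^2)\bigr)$, as required.

\paragraph{Accuracy in one round.}
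We have $\Pr[|\xi_i|>a/100]=e^{-T/50}\le e^{-8\Lambda}\le\delta/(2kT)$. So, with probability at least $1-\delta/2$, all noise terms in all rounds are at most $a/100$ in absolute value. Comparing $p_t$ with $p^\circ$ in Step~4 then gives $\frac1k\sum_i|p_t(d_i)-y_i|\le2a/100$, and hence
\begin{equation}\label{eq:emp}
\frac1k\sum_{i=1}^k|p_t(d_i)-p_S(d_i)|\le\frac{3a}{100}.
\end{equation}

Now condition on the rounds before $t$, so that $\nu_t$ is fixed. The functions $d\mapsto|p(d)-p_S(d)|$, for $p\in\cP$, take values in $[0,1]$. By~\eqref{eq:rad} and the contraction lemma, their Rademacher complexity on $k$ points is $O(\sqrt{v^*/k})$. The Rademacher generalization bound (see~\cite[Chapter 26]{SSBD} for both tools) shows that, with probability at least $1-\delta/(2T)$, every $p\in\cP$ satisfies
\[
\EE_{d\sim\nu_t}|p(d)-p_S(d)|\le\frac1k\sum_{i=1}^k|p(d_i)-p_S(d_i)|+O\Bigl(\sqrt{\frac{v^*+\log(2T/\delta)}{k}}\Bigr).
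\]
The last term is at most $a/100$ when $c_1$ is large. Together with~\eqref{eq:emp}, this shows that with probability at least $1-\delta$,
\begin{equation}\label{eq:weak}
\EE_{d\sim\nu_t}[\phi_t(d)]\le0.04\qquad\text{for all }t\le T.
\end{equation}

\paragraph{Fooling.}
Assume~\eqref{eq:weak}. Define $B_{T+1}$ and $u_{T+1}$ as in Step~1, and for $t\le T+1$ put
\[
\pi_t=\pi_{S\cup B_t},\qquad Z_t=\sum_d\pi_t(d)\,e^{u_t(d)}.
\]
Then $Z_1\le e^\Gamma$. The function $e^{u_t}$ is constant on $(S\cup B_t)$-cells, and $e^{\phi_t}\le1+2\phi_t\le3$. By~\eqref{eq:tilt} and~\eqref{eq:weak},
\begin{align*}
Z_{t+1}&\le\sum_d\pi_t(d)\,e^{u_t(d)}\bigl(1+2\phi_t(d)\bigr)+3\sum_de^{u_t(d)}\,|\pi_{t+1}(d)-\pi_t(d)|\\
&\le(1.08+3\tau)\,Z_t\ \le\ e^{1/4}Z_t.
\end{align*}

Fix any $d\in\D$. The function $u_{T+1}$ is constant on the $(S\cup B_{T+1})$-cell of $d$, and by (i) this cell has mass at least $1$ under $\pi_{T+1}$. Thus $e^{u_{T+1}(d)}\le Z_{T+1}$, and
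\[
\sum_{t=1}^T\phi_t(d)\le\Gamma+\frac T4<\frac T2.
\]
It follows that $|p_t(d)-p_S(d)|<a$ in more than half of the rounds, so $|\mathrm{Est}(d)-p_S(d)|\le a$.

This holds for every $d\in\D$. Hence $p^\circ$ passes the final test, and any $p$ that passes it has $\ipm(p,p_S)\le3a=\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Keeping one point for each pattern $(d(x))_{d\in\D}$, we may assume that $\X$ is finite. The following entropy bound is essentially that of Rudelson and Vershynin~\cite{RV}, combined with~\eqref{eq:rad}. Appendix~\ref{app:entropy} contains a proof.

\begin{lemma}\label{lem:entropy}
Let $\gamma\in(0,\frac12]$ and $L=\log(2|\D|)$. If the members of $\cN\subseteq\Delta(\X)$ are at pairwise $\ipm$ distance greater than $\gamma$, then
\[
\log|\cN|=O\Bigl(\frac{v^*L}{\gamma^2}\log^3\frac{v^*L}{\gamma}\Bigr).
\]
\end{lemma}

With $\Gamma$ and $\tau$ as in Section~\ref{sec:sampling}, set
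\[
a=\frac\eps4,\qquad K=\lceil\log_2(32(\Gamma+1))\rceil,\qquad\eta_j=2^{j-1}\ \ (0\le j\le K),\qquad\gamma=\frac a{64K}.
\]
Thus $16(\Gamma+1)\le\eta_K\le32(\Gamma+1)$. Since $\ell\le\log_2|\D|$, the hypothesis on $n$ gives $\eta_K\le an/2$, $K=O(\Lambda)$ and $\log(v^*L/\gamma)=O(\Lambda)$.

Let $\cN$ be a maximal set as in Lemma~\ref{lem:entropy}. For each $S$, fix $Y(S)\in\cN$ with $\ipm(Y(S),p_S)\le\gamma$. For a large absolute constant $c_2$,
\begin{equation}\label{eq:psi}
\max\{\log|\cN|,\ \eta_K\}\le\Psi:=c_2\,\Lambda^5\,\frac{v^*\log|\D|}{\eps^2}.
\end{equation}

\subsubsection{Privacy cost proportional to information}

Call a distribution of $S\in\X^n$ \emph{settled} if some $p\in\cN$ satisfies $\Pr[\ipm(p,p_S)\le3a]\ge\frac14$. We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:info}
Suppose that the distribution of $S$ is not settled. Then there are $\eta\in[1,\eta_K]$ and a $\bigl(\frac{2\eta}{an},4\tau\bigr)$-private mechanism, defined on all of $\X^n$ and with finitely many outputs, whose output $q$ satisfies
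\[
I(Y(S);q)\ge\frac\eta{64K}.
\]
\end{lemma}

\begin{proof}
Let $b(d)$ be a median of the random variable $p_S(d)$. For $q=(d,\sigma)\in\cQ:=\D\times\{\pm1\}$, let $u(S,q)$ be the number $\sigma\,(p_S(d)-b(d))/a$, clipped to $[0,1]$. This score changes by at most $1/(an)$ between neighbours. We claim that
\begin{equation}\label{eq:gap}
\max_{q}\EE[u(S,q)]\le\tfrac12\qquad\text{and}\qquad\EE\bigl[\max_qu(S,q)\bigr]\ge\tfrac34.
\end{equation}
The first inequality holds because $b(d)$ is a median. For the second, consider the event that $|p_S(d)-b(d)|\le a$ for all $d$. If it had probability at least $\frac14$, then for any $S_0$ in it the point $Y(S_0)$ would show that the distribution is settled. Outside this event, $\max_qu(S,q)=1$.

\medskip\noindent\emph{A rate--distortion function.}
For $\eta>0$ define
\[
g(\eta)=\max\Bigl\{\EE[u(S,q)]-\frac1\eta I(S;q)\Bigr\},
\]
where the maximum is over all randomized maps $S\mapsto q\in\cQ$, private or not. This is nondecreasing in $\eta$. If $\nu_S$ is the law of $q$ given $S$, then $I(S;q)=\min_\mu\EE[\KL(\nu_S\|\mu)]$. Hence~\eqref{eq:gibbs} gives
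\begin{equation}\label{eq:g}
g(\eta)=\frac1\eta\max_{\mu\in\Delta(\cQ)}\EE\Bigl[\log\sum_q\mu(q)\,e^{\eta u(S,q)}\Bigr].
\end{equation}
By Jensen's inequality, the bound $e^{u/2}\le1+(\sqrt e-1)u$ on $[0,1]$, and~\eqref{eq:gap},
\[
g(\eta_0)=g(\tfrac12)\le2\log\frac{1+\sqrt e}2\le\frac9{16}.
\]

\medskip\noindent\emph{Choosing the scale.}
We find $\eta\in[1,\eta_K]$ and a mechanism with the stated privacy such that
\begin{equation}\label{eq:jump}
\EE[u(S,q)]\ge g(\eta/2)+\frac1{16K}.
\end{equation}

Suppose first that $g(\eta_K)\ge\frac58$. Then $g(\eta_j)\ge g(\eta_{j-1})+\frac1{16K}$ for some $1\le j\le K$. Take $\eta=\eta_j$, let $\mu$ attain the maximum in~\eqref{eq:g}, and draw $q$ with probability proportional to $\mu(q)e^{\eta u(S,q)}$. The measure $\mu$ depends only on the distribution of $S$, so this is a $(\frac{2\eta}{an},0)$-private exponential mechanism. By~\eqref{eq:gibbs} it has $\EE[u(S,q)]\ge g(\eta)$, which gives~\eqref{eq:jump}.

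Suppose next that $g(\eta_K)<\frac58$. Take $\eta=\eta_K$ and draw $q=(d,\sigma)$ with probability proportional to $\pi_S(d)e^{\eta u(S,q)}$. Privacy follows from Lemma~\ref{lem:sample} with $B=\emptyset$. The base measure has total mass at most $2e^\Gamma$ on $\cQ$, and by Proposition~\ref{prop:prior}(i) it gives mass at least $1$ to the maximizers of $u(S,\cdot)$. So~\eqref{eq:gibbs} yields
\[
\EE[u(S,q)\mid S]\ge\max_{q'}u(S,q')-\frac{\Gamma+1}\eta\ge\max_{q'}u(S,q')-\frac1{16}.
\]
By~\eqref{eq:gap}, $\EE[u(S,q)]\ge\frac{11}{16}\ge g(\eta/2)+\frac1{16}$. This gives~\eqref{eq:jump} again.

\medskip\noindent\emph{The information is about $Y$.}
Write $Y=Y(S)$. Given $S$, draw $\tilde q$ from the conditional law of $q$ given $Y$. Then $(Y,\tilde q)$ has the same law as $(Y,q)$, and $I(S;\tilde q)=I(Y;q)$. The score $u(S,\cdot)$ is uniformly within $\gamma/a$ of a score that depends only on $Y$, namely the one obtained by replacing $p_S$ with $Y$. Therefore
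\[
\EE[u(S,\tilde q)]\ge\EE[u(S,q)]-\frac{2\gamma}a\ge g(\eta/2)+\frac1{32K}.
\]
On the other hand, the definition of $g$ gives $g(\eta/2)\ge\EE[u(S,\tilde q)]-\frac2\eta I(S;\tilde q)$. Combining the two inequalities, $I(Y;q)\ge\eta/(64K)$.
\end{proof}

\subsubsection{Concluding the proof}

Put $R=\lceil8\log(2/\delta)\rceil$, $\alpha'=\alpha/(2R)$, $\beta'=\beta/R$ and $W=128K\Psi$.

\paragraph{An algorithm for a known prior.}
Fix a distribution of $S$. The algorithm maintains the posterior of $S$ given the outputs so far, and repeats the following.
\begin{enumerate}
\item If the posterior is settled, output a point of $\cN$ that witnesses this, and stop.
\item Otherwise, if the scales used so far sum to more than $W$, output a fixed point of $\cN$ and stop.
\item Otherwise, run on $S$ the mechanism that Lemma~\ref{lem:info} provides for the posterior.
\end{enumerate}
If the outputs so far have probability zero under the prior, the algorithm stops as in Step~2. It is thus defined on every input. Let $\eta^{(1)},\eta^{(2)},\dots$ be the scales it uses. Each lies in $[1,\eta_K]$, and by~\eqref{eq:psi} their sum is at most $W+\eta_K\le2W$.

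\paragraph{Privacy.}
There are at most $2W$ steps, and the squares of their first privacy parameters sum to at most $8W\eta_K/(an)^2$. By Lemma~\ref{lem:comp}, the algorithm is $(\alpha',\beta')$-private provided that
\[
n\ge\frac{8\sqrt{W\eta_K\log(2/\beta')}}{\alpha'a}\qquad\text{and}\qquad8W\tau\le\frac{\beta'}2.
\]
Here $W=O(\Lambda^6v^*\log|\D|/\eps^2)$ and $\eta_K=O(\ell\Lambda)$, while $R$ and $\log(2/\beta')$ are $O(\Lambda)$. So the first condition follows from the hypothesis of the theorem. It implies $W\le n^2$ and $R\le n$, and these give the second condition because $\tau=\beta/n^4$.

\paragraph{Utility.}
Let $S$ be drawn from the prior. Apply Lemma~\ref{lem:info} conditionally on each history. The chain rule for mutual information gives
\[
\frac1{64K}\,\EE\Bigl[\sum_t\eta^{(t)}\Bigr]\le I(Y(S);\text{all outputs})\le\log|\cN|\le\Psi.
\]
By Markov's inequality, the scales sum to more than $W$ with probability at most $\frac12$. Hence the algorithm stops in Step~1 with probability at least $\frac12$, and its output is within $3a$ of $p_S$ with probability at least $\frac18$.

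\paragraph{Removing the prior.}
The $(\alpha',\beta')$-private mechanisms from the finite set $\X^n$ to the finite set $\cN$ form a compact convex set. The probability of landing within $3a$ of $p_S$ is bilinear in the mechanism and the prior. By the minimax theorem, a single such mechanism succeeds with probability at least $\frac18$ on every $S$.

Run this mechanism $R$ times. This is $(\alpha/2,\beta)$-private, and with probability at least $1-\delta/2$ one of the $R$ candidates is within $3a$ of $p_S$. Choose among the candidates by the $(\alpha/2,0)$-private exponential mechanism with score $-\ipm(p,p_S)$, whose sensitivity is $1/n$. With probability at least $1-\delta/2$, the chosen candidate is worse than the best by at most $\frac4{\alpha n}\log\frac{2R}\delta\le a$. The whole algorithm is $(\alpha,\beta)$-private, and its error is at most $4a=\eps$ with probability at least $1-\delta$. \qed

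\subsection{Proofs of Corollaries~\ref{cor:tasks} and~\ref{cor:rate}}\label{sec:cors}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
A synthetic sanitizer is a sanitizer. Next, either hypothesis makes $n$ at least a large constant times $(v+\log(2/\delta))/\eps^2$. By Lemma~\ref{lem:vc}, $\ipm(p_S,\preal)\le\eps/2$ with probability at least $1-\delta/2$. So a synthetic sanitizer with accuracy $\eps/2$ and failure probability $\delta/2$ is a DP-SDG with the stated parameters.

For private uniform convergence, use a DP-SDG for the \emph{loss class} $\{(x,y)\mapsto1[d(x)\ne y]:d\in\D\}$. This class has the same cardinality, VC dimension and Littlestone dimension as $\D$. Its dual consists of the dual functions of $\D$ and their complements. By Sauer's lemma, these realize at most $2\sum_{i\le v^*}\binom ji<2^j$ patterns on any $j=2v^*+2$ distinguishers. The dual VC dimension of the loss class is therefore at most $2v^*+1$.
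\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For the chosen parameters $\Lambda=O(\log^2n)$, so the hypothesis of Theorem~\ref{thm:main} holds for some $n=O(\ell^{3/2}\sqrt{v^*}\log^5(2\ell v^*))$. Corollary~\ref{cor:tasks} gives the upper bound. The lower bound is recalled in Appendix~\ref{app:lower}.

Since $v^*<2^{\ell+1}$, every class has $n(\D)\le2^{\ell/2+O(\log\ell)}$. Conversely, the class of coordinate functions on $\{0,1\}^{2^\ell}$ has Littlestone dimension $\ell$ and $v^*=2^\ell$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:proper}}\label{app:proper}

By Lemma~\ref{lem:vc}, there is an integer $N=O(\ell/\zeta^2)$ such that, over any class of VC dimension at most $\ell$, every distribution is approximated within $\zeta$ by the empirical distribution of some $N$ points. Put $\kappa=N(\ell+1)$. For $d\in\D$ let $E_d=\{x:d(x)\ne f(x)\}$. These sets form a class of VC dimension at most $\ell$. Suppose that $\mu_f$ does not exist.

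Let $\D_0\subseteq\D$ be finite and nonempty. The points of $\X$ induce finitely many patterns on $\D_0$, so the minimax theorem gives a distribution $p$ with $p(E_d)>\zeta$ for all $d\in\D_0$. Approximating $p$, we get a set of at most $N$ points that meets every $E_d$ with $d\in\D_0$. Hence $\D_0$ can be coloured with $N$ colours so that the sets $E_d$ of each colour have a common point. By compactness of $\{1,\dots,N\}^\D$, the whole class $\D$ can be coloured so that any finitely many sets $E_d$ of one colour have a common point.

Let $G\subseteq\D$ be monochromatic. We show by induction that some set of at most $\ldim(G)+1$ points meets every $E_d$ with $d\in G$. This is clear if $G$ is empty. Otherwise, choose a finite $G_0\subseteq G$ with $\ldim(G_0)=\ldim(G)$, and a point $x\in\bigcap_{d\in G_0}E_d$. The class $\{d\in G:d(x)\ne f(x)\}$ has full dimension, so $\{d\in G:d(x)=f(x)\}$ has smaller dimension. Apply the induction hypothesis to the latter class, and add $x$.

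Taking the union over the colours gives a set $A$ with $|A|\le\kappa$ that meets every $E_d$. Then $\D\cap[f,A]=\emptyset$, contrary to the assumption. \qed

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

We follow the method of~\cite{RV}. The set $\cN$ is finite, being a separated subset of $[0,1]^\D$. We may assume that $N:=|\cN|\ge4$. Put $J=\lceil\log_2\log_2N\rceil$ and $\omega=\gamma/(2J+2)$.

Consider pairs $(E,b)$ with $E\subseteq\D$ and $b:E\to\omega\mathbb Z\cap[0,1]$. A set $G\subseteq\cN$ \emph{shatters} $(E,b)$ if, for every $E'\subseteq E$, some $p\in G$ has $p(d)\ge b(d)+\omega$ on $E'$ and $p(d)\le b(d)$ on $E\setminus E'$. Let $\mathrm{sh}(G)$ be the number of pairs that $G$ shatters.

\paragraph{Many pairs are shattered.}
We prove by induction that $\mathrm{sh}(G)\ge\sqrt{|G|}$ for nonempty $G$. A single point shatters the empty pair. If $|G|\ge2$, choose $d$ on which two members of $G$ differ by more than $\gamma$, and let $z$ be a median of the values $p(d)$, $p\in G$. Some value is more than $\gamma/2$ away from $z$. Assume that it lies above $z$; the other case is symmetric.

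Let $b_0$ be the least multiple of $\omega$ that is at least $z$, let $b_j=b_0+j\omega$, and let $t_j$ be the fraction of $p\in G$ with $p(d)>b_j$. Then $t_0\le\frac12$. Since $b_J\le z+\gamma/2$, we also have $t_J\ge1/N\ge2^{-2^J}$. Hence $t_{j+1}\ge t_j^2$ for some $j<J$. The sets
\[
G_-=\{p\in G:p(d)\le b_j\},\qquad G_+=\{p\in G:p(d)>b_{j+1}\}
\]
are nonempty and disjoint.

A pair shattered by either set is shattered by $G$. A pair shattered by both cannot involve $d$, and its extension by $d$ with level $b_j$ is shattered by $G$ but by neither $G_-$ nor $G_+$. Therefore
\[
\mathrm{sh}(G)\ge\mathrm{sh}(G_-)+\mathrm{sh}(G_+)\ge\sqrt{|G|}\,\bigl(\sqrt{1-t_j}+t_j\bigr)\ge\sqrt{|G|}.
\]

\paragraph{Shattered sets are small.}
If $(E,b)$ is shattered, then for every choice of signs some $p$ has $\sum_{d\in E}\sigma_d\,(p(d)-b(d)-\omega/2)\ge\omega|E|/2$. Averaging over the signs and using~\eqref{eq:rad} gives $|E|=O(v^*/\omega^2)$. Counting pairs, we obtain
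\[
\sqrt N\le\bigl(1+|\D|(1+1/\omega)\bigr)^{O(v^*/\omega^2)},\qquad\text{so}\qquad
\log N=O\Bigl(\frac{v^*J^2}{\gamma^2}\Bigl(L+\log\frac J\gamma\Bigr)\Bigr).
\]
Since $2^{J-1}\le\log_2N$, this implies $2^J=O\bigl((Jv^*L/\gamma)^3\bigr)$, and hence $J=O(\log(v^*L/\gamma))$. Substituting this back proves the lemma. \qed

\section{The lower bound in Corollary~\ref{cor:rate}}\label{app:lower}

For completeness we recall the fingerprinting argument~\cite{BUV,DSSUV}. Let $k=v^*$. Choose $d_1,\dots,d_k$ shattered by the dual class, and one point of $\X$ for each pattern on them. Identify these points with $\{0,1\}^k$.

Draw $\theta$ uniformly from $[0,1]^k$, and let $x_1,\dots,x_n$ be independent draws from the product distribution with mean $\theta$. Run the DP-SDG on this sample and put $z_j=\syn(d_j)$. Then $\EE|z_j-\theta_j|\le\eps+\delta=\frac1{12}$. Define
\[
Z_i=\sum_{j=1}^k(z_j-\theta_j)(x_{ij}-\theta_j).
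\]
Differentiating the law of the sample gives
\[
\EE\Bigl[z_j\sum_i(x_{ij}-\theta_j)\Bigm|\theta\Bigr]=\theta_j(1-\theta_j)\,\frac{\partial}{\partial\theta_j}\EE[z_j\mid\theta].
\]
Integrating by parts in $\theta_j$, we get
\[
\sum_i\EE[Z_i]=\sum_j\EE[(2\theta_j-1)z_j]\ge k\Bigl(\frac16-\frac1{12}\Bigr)=\frac k{12}.
\]

Define $Z_i'$ like $Z_i$, but compute $z$ from the sample in which $x_i$ is replaced by an independent copy. Given $\theta$ and this $z$, the variable $Z_i'$ has mean zero and variance at most $k/4$. Since $Z_i\le k$, integrating the privacy inequality over the events $\{Z_i>t\}$, $0\le t\le k$, gives
\[
\EE[Z_i]\le e\,\EE|Z_i'|+k\beta\le\frac{e\sqrt k}2+\frac k{24n}.
\]
Summing over $i$ yields $n\ge\sqrt k/(12e)\ge\sqrt{v^*}/33$. \qed

\end{document}
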